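# Prediction-Hardness of Acyclic Conjunctive Queries by a Single Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *acyclic conjunctive query* can be evaluated in polynomial time. Nevertheless, Hirata has shown that such queries are not polynomial-time predictable with $j$-databases ($j\ge 3$) under cryptographic assumptions, and that predicting them with 2-databases is as hard as predicting DNF formulas. Both statements hold for simple and for extended instances. In this paper, we derive all four results from one reduction, which consists of three rewriting rules and is verified by one short induction. The reduction uses a fixed database with two binary predicate symbols and three constants. Hence, it also gives cryptographic hardness for 2-databases.

*Key words:* acyclic conjunctive query, Boolean formula, inductive logic programming, prediction, prediction-preserving reduction

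## 1 Introduction

Acyclicity makes the evaluation of conjunctive queries tractable [6,13], so it is natural to ask whether it also makes them learnable. Hirata [7] has answered this question for a background database whose predicate symbols have arity at most $j$, called a *$j$-database*. His main theorem states the following, both for *simple instances*, where an example is a ground atom, and for *extended instances*, where an example also carries facts of its own.

- **(A)** For $j\ge3$, acyclic conjunctive queries are not polynomial-time predictable with $j$-databases under the cryptographic assumptions of Kearns and Valiant [9].
- **(B)** If they are polynomial-time predictable with 2-databases, then so are DNF formulas.

The proof in [7] uses two different constructions, each in a simple and an extended version. For (A), it evaluates a read-once formula through the truth tables of its gates, which are ternary relations for $\wedge$ and $\vee$. For (B), it uses a construction of Cohen [2,4], in which one variable selects a true term of a DNF formula and the database grows with the number of terms.

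As related work, Cohen [3] has shown cryptographic hardness for path queries with two binary predicate symbols, but there the relational data are supplied by the examples. Ten Cate *et al.* [12] have shown that acyclic queries are not pac-learnable unless $\mathrm{RP}=\mathrm{NP}$. Their theorem restricts the hypotheses, so it does not give prediction-hardness. For a fixed database, they refer to [7] and note that it requires ternary symbols. Chen and Valeriote [1] have studied prediction over a fixed database without imposing acyclicity.

In this paper, we prove (A) and (B) together. Our query does not compute the values of gates. It only selects, at each disjunction, *the left side, the right side, or neither*. The sole constraint is that a selected side must be justified in turn, and this constraint is binary. We thereby reduce arbitrary Boolean formulas to acyclic queries over one 2-database. Then (A) follows from [9], and (B) follows because a DNF formula is a Boolean formula. The truth tables, the separate DNF construction and the separate constructions for extended instances are no longer needed. The only result assumed in the proof is the hardness of Boolean formulas [9], on which [7] also rests.

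Several ingredients are due to earlier work. Obtaining acyclicity from the tree of a formula is Hirata's idea [7]. The selector variable is Cohen's [2,4], and our relations are variants of his relations $\mathit{true}_i$. Copying an input once for each of its occurrences is the substitution argument of Kearns *et al.* [8], which is implicit in the use of read-once formulas in [7]. Encoding a gate by an implication instead of an equivalence is familiar from clause form translations [11]. What we add is that a selector with the third value "neither" can be nested, so that one fixed binary database serves for all formulas.

## 2 Preliminaries

A *database* is a finite set of ground atoms without function symbols. We denote the set of all $j$-databases by $j\text{-}\mathsf B$. A *conjunctive query* is a clause

$$C = q(x_1,\dots,x_k)\leftarrow A_1,\dots,A_m,$$

in which all arguments are variables and $q$ does not occur in the *body* $A_1,\dots,A_m$. The atom $q(x_1,\dots,x_k)$ is the *head*.

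A list of atoms is *satisfiable in* a database $B$ if some substitution of constants for its variables puts all of its atoms in $B$. For a ground atom $t=q(a_1,\dots,a_k)$, we write $\{C\}\cup B\vdash t$ if $t\in B$, or if some substitution maps the head to $t$ and the body into $B$.

The *hypergraph* of $C$ has the variables of $C$ as vertices. For each body atom, the set of its variables is a hyperedge.

**Definition 1** (*cf.* [6,7]) A query is *acyclic* if its hypergraph can be emptied by repeating the following operations.

1. Delete a hyperedge that is empty or is a subset of another hyperedge.
2. Delete a vertex that lies in at most one hyperedge.

We denote the set of acyclic conjunctive queries by $\mathsf{ACQ}$.

We only need the fact that a query is acyclic if its body atoms are binary and form the edges of a forest. Indeed, operation 2 deletes a leaf. The remaining endpoint of its edge forms a singleton, which either lies in another hyperedge or can be emptied, so operation 1 deletes it. After all edges are removed in this way, operation 2 deletes the remaining vertices.

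## 3 Models of Learnability

We use the setting of [7]. Let $B$ be a database in which the head symbol $q$ does not occur. The *simple instance* and the *extended instance* of $(C,B)$ are, respectively,

$$\{t\mid \{C\}\cup B\vdash t\}\quad\text{and}\quad\{(t,D)\mid \{C\}\cup B\cup D\vdash t\}.$$

Here, $t$ is a ground $q$-atom and $D$ is a finite set of ground atoms, called a *description*. Under either reading, $\mathsf{ACQ}[B]$ denotes the class of concepts $(C,B)$ with $C\in\mathsf{ACQ}$.

**Definition 2** A class of concepts is *(polynomial-time) predictable* if there is a polynomial-time algorithm with the following property. Take any $\varepsilon,\delta>0$, any target of size at most $s$, and any distribution on examples of size at most $n$. Given a number of independent labeled examples polynomial in $1/\varepsilon,1/\delta,n,s$, the algorithm outputs a polynomial-time evaluable hypothesis whose error is at most $\varepsilon$ with probability at least $1-\delta$.

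The family $\mathsf{ACQ}[j\text{-}\mathsf B]$ is *predictable* if $\mathsf{ACQ}[B]$ is predictable for every $B\in j\text{-}\mathsf B$.

Let $\mathsf{BF}$ be the class of Boolean formulas built from literals by binary $\wedge$ and $\vee$. The *size* of a formula is its number of leaves. Allowing inner negations makes no difference, because De Morgan's laws move them to the leaves without changing the size. The DNF formulas form a subclass $\mathsf{DNF}$ of $\mathsf{BF}$.

**Theorem 3 (Kearns & Valiant [9])** *If $\mathsf{BF}$ is predictable, then there are probabilistic polynomial-time algorithms for inverting the RSA function, for recognizing quadratic residues, and for factoring Blum integers.*

By *the cryptographic assumptions*, we mean that at least one of these three problems has no such algorithm.

**Definition 4** (*cf.* Pitt & Warmuth [10]) We write $\mathsf{BF}\trianglelefteq L$ if, for all $n$ and $s$, there are an *instance mapping* $f$ and a *concept mapping* $g$ satisfying the following for every formula $F$ of size at most $s$ over $n$ variables and every $e\in\{0,1\}^n$.

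1. $F(e)=1$ iff $f(e)\in g(F)$.
2. $g(F)$ is a concept of $L$ of size polynomial in $n$ and $s$.
3. $f(e)$ is computable from $e$ and $s$ in time polynomial in $n$ and $s$.

If $\mathsf{BF}\trianglelefteq L$ and $L$ is predictable, then so is $\mathsf{BF}$. Indeed, $f$ turns a sample of $F$ into a sample of $g(F)$ under the image distribution. If the predictor for $L$ returns $h$, then $h\circ f$ has the same error for $F$ as $h$ has for $g(F)$.¹

¹ As usual, the predictor is given the bound $s$, but this is inessential. Let $M(t)\ge t$ be an increasing polynomial bounding the required sample size when $1/\varepsilon,1/\delta,n,s\le t$. A predictor that is not given $s$ can use the largest $s$ for which it has at least $M(s)$ examples.

## 4 Prediction-Hardness from a Simple Instance

Throughout the rest of the paper, we use the 2-database

$$B_0=\{\,r_c(a,b)\mid c\in\{1,2\},\ a,b\in\{0,1,2\}\,\}\setminus\{\,r_1(1,0),\ r_2(2,0)\,\}.$$

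Thus, $r_c(a,b)$ says "if $a=c$, then $b\ne0$."

**Theorem 5** $\mathsf{BF}\trianglelefteq\mathsf{ACQ}[B_0]$ *from a simple instance.*

**PROOF.** Let $\bar u$ list, in a fixed order, one variable $u_{i,l}$ for each $1\le i\le s$ and each of the $2n$ literals $l$. For $e\in\{0,1\}^n$, let $\bar u(e)$ be the result of replacing each $u_{i,l}$ by the truth value $l(e)\in\{0,1\}$.

Let $F$ have size at most $s$, and number its leaves $1,2,\dots$. For an occurrence $G$ of a subformula, $c\in\{1,2\}$, and a variable or constant $v$, define a list of atoms $T_c(G,v)$ by

$$
\begin{aligned}
T_c(l,v)&= r_c(v,u_{i,l}) &&\text{if the literal } l \text{ is leaf } i,\\
T_c(G_1\wedge G_2,v)&= T_c(G_1,v),\ T_c(G_2,v),\\
T_c(G_1\vee G_2,v)&= r_c(v,z),\ T_1(G_1,z),\ T_2(G_2,z),
\end{aligned}
$$

where $z$ is a new variable for each disjunction. The mappings are

$$f(e)=q(1,\bar u(e)),\qquad g(F)=q(y,\bar u)\leftarrow T_1(F,y).$$

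The head has $2ns+1$ arguments and the body has fewer than $2s$ atoms, so conditions 2 and 3 of Definition 4 hold. Read from left to right, each body atom joins $y$ or an earlier $z$ to a variable that has not yet occurred in the body. Hence, the body is a tree and $g(F)$ is acyclic.

For condition 1, fix $e$ and substitute $\bar u(e)$ for $\bar u$. We show by induction on $G$ that, for all $c\in\{1,2\}$ and $a\in\{0,1,2\}$,

$$T_c(G,a)\text{ is satisfiable in }B_0\iff a\ne c\ \text{ or }\ G(e)=1. \tag{$*$}$$

For a literal, this is the definition of $B_0$. For $G_1\wedge G_2$, it follows from the induction hypothesis, because the two lists share no variable. For $G_1\vee G_2$, the three parts share no variable once $z$ has a value $b\in\{0,1,2\}$. By the induction hypothesis, this value succeeds iff

$$(a\ne c\text{ or }b\ne0),\qquad(b\ne1\text{ or }G_1(e)=1),\qquad(b\ne2\text{ or }G_2(e)=1)$$

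all hold. Thus, $b=0$ succeeds iff $a\ne c$, $b=1$ succeeds iff $G_1(e)=1$, and $b=2$ succeeds iff $G_2(e)=1$. This proves $(*)$.

Taking $G=F$ and $a=c=1$, we obtain that $\{g(F)\}\cup B_0\vdash f(e)$ iff $F(e)=1$.² □

² As in [7], a head variable need not occur in the body. If this is required, add $r_1(w,u)$ with a new variable $w$ for each unused head variable $u$. These atoms are isolated edges and are satisfied by $w=0$.

**Example 6** For $F=(x_1\wedge x_2)\vee\neg x_1$, the body of $g(F)$ is

$$r_1(y,z),\ r_1(z,u_{1,x_1}),\ r_1(z,u_{2,x_2}),\ r_2(z,u_{3,\neg x_1}).$$

Since $y=1$, the first atom excludes $z=0$. The value $z=1$ demands $x_1$ and $x_2$, and the value $z=2$ demands $\neg x_1$.

We now obtain (A) and (B) for simple instances, with $j\ge2$ in both.

**Theorem 7** *For every $j\ge2$, the following statements hold.*

1. *Under the cryptographic assumptions, $\mathsf{ACQ}[j\text{-}\mathsf B]$ is not predictable from a simple instance.*
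2. *Predictability of $\mathsf{ACQ}[j\text{-}\mathsf B]$ from a simple instance implies predictability of $\mathsf{DNF}$.*

**PROOF.** Suppose that $\mathsf{ACQ}[j\text{-}\mathsf B]$ is predictable. Since $B_0\in j\text{-}\mathsf B$, Theorem 5 shows that $\mathsf{BF}$ is predictable. Then so is its subclass $\mathsf{DNF}$, and the cryptographic assumptions fail by Theorem 3. □

Hirata has also recorded DNF-hardness for queries of bounded depth, which we can strengthen in the same way. A head variable has *depth* 0. Any other variable, first occurring in $A_i$, has depth one more than the greatest depth of a variable of $A_i$ that occurs in the head or an earlier atom ($\infty$ if there is none). The depth of a query is the greatest depth of its variables.

**Corollary 8** *Theorem 7 holds even for acyclic queries of depth at most 1.*

**PROOF.** Add variables $w_1,\dots,w_s$ to the head, and let $f$ give them the value 1. For the variable $z_i$ of the $i$-th disjunction, put $r_1(z_i,w_i)$ at the front of the body. This atom is a pendant edge, holds for all three values of $z_i$, and gives $z_i$ depth 1. □

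## 5 Prediction-Hardness from an Extended Instance

Extended instances need no further construction.

**Theorem 9** *Theorem 7 and Corollary 8 also hold from an extended instance.*

**PROOF.** The pair $(t,\emptyset)$ belongs to the extended instance of $(C,B_0)$ iff $t$ belongs to its simple instance. Hence, we keep $g$ and replace $f(e)$ by $(f(e),\emptyset)$. □

This completes the proof of (A) and (B).

Hirata has remarked that, for extended instances, (A) and (B) remain true when the head also counts as a hyperedge. To obtain this variant, we move the input into the description, as he does. Take a unary symbol $\mathit{bit}_l$ for each literal $l$, and let

$$
\begin{aligned}
f'(e)&=\bigl(q(1),\ \{\mathit{bit}_l(l(e))\mid l\text{ is a literal}\}\bigr),\\
g'(F)&=q(y)\leftarrow T_1(F,y),\ \textstyle\bigwedge_{i}\mathit{bit}_{l_i}(u_{i,l_i}),
\end{aligned}
$$

where $l_i$ is the literal at leaf $i$. The new atoms force $u_{i,l_i}=l_i(e)$, so $(*)$ applies unchanged. These atoms and the head contribute only singleton hyperedges contained in edges of the tree, so the query is still acyclic.

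## 6 Efficient Subsumption without Efficient Learnability

A clause $C_1$ *subsumes* $C_2$ if $C_1\theta\subseteq C_2$ for some substitution $\theta$. A class is *pac-learnable* if it has a predictor whose hypotheses belong to the class itself.

Gottlob *et al.* [6] have shown that subsumption for $\mathsf{ACQ}$ is in LOGCFL, and hence decidable in polynomial time. On the other hand, the proofs of Theorems 7 and 9 show that, under the cryptographic assumptions, $\mathsf{ACQ}[B_0]$ is not predictable, and so not pac-learnable, from either kind of instance. Therefore, Hirata's separation of efficient subsumption from efficient learning already occurs over the 2-database $B_0$.

## 7 Conclusion

We have derived the main theorem of [7] from one reduction and the single invariant $(*)$. The same reduction lowers the arity in the cryptographic result from three to two, even for queries of depth 1. For simple instances, the arity cannot be lowered further, since Hirata has shown that $\mathsf{ACQ}[1\text{-}\mathsf B]$ is pac-learnable [7, Theorem 15]. Finally, the bodies in Theorem 5 are trees and hence Berge-acyclic, so Theorems 7 and 9 hold for each of Fagin's degrees of acyclicity [5].
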